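# A SHARP THRESHOLD FOR SELECTING SEWAGE MONITORING SITES BY MIXED INTEGER LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A wastewater surveillance program can afford to sample only part of a sewage network. Zhang, Zhang, Xi and Song choose the sites by mixed integer least squares in a time-series transitional model. For $m$ sites, $n$ days and errors of $\Psi_2$-norm at most $\sigma$, they state that selection is consistent when a grouping sensitivity $c_{\min}$ exceeds $(40/3)\sigma^2\log(m)/n$. We find the sharp form of this condition. For exogenous readings, fixed numbers of lags and biomarkers, and sub-Gaussian white noise with variance proxy $v$, selection is consistent as $m,n\to\infty$ if, for some $\delta>0$,
$$c_{\min}\ge(1+\delta)\,v\,\{4(1-M^{-2})+8M^{-2}\log(m)/n\}.$$
Here $M$ is the product of the moduli of the explosive autoregressive roots, and stationarity is not assumed. Conversely, suppose that $v$ equals the error variance, $\log m=o(n)$, and a single biomarker has more lags than the outcome. Then every autoregression admits a network on which the method fails just below this threshold. Without explosive roots, the best constant in place of $40/3$ is $8\log2$. With a fixed explosive root, no condition of order $\log(m)/n$ suffices. For Gaussian errors we also give lower bounds that apply to all estimators.

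*Key words and phrases:* Explosive autoregression, grouping sensitivity, mixed integer optimization, selection consistency, transitional model.

## 1. Introduction

Viral RNA in sewage carries information on infections that are never reported. Because sampling and laboratory work are expensive, a monitoring program must decide which manholes to keep. Zhang, Zhang, Xi and Song (hereafter ZZXS) attach a binary label to each of $m$ manholes. They regress the daily case count on its own lags and on lagged averages of the selected readings, and they estimate labels and coefficients together by mixed integer optimization (MIO). Their Theorem 1 states that the labels are recovered from $n$ days of data when
$$c_{\min}>\frac{40\sigma^2}{3n}\log m,\tag{1.1}$$
where $c_{\min}$ is the smallest loss of fit per mislabeled site.

Conditions of this kind come from regression with a design independent of the errors. There the order $\log(m)/n$ is well understood for best subset selection (Shen et al., 2013; Guo et al., 2020; Roy et al., 2023) and for homogeneity fusion (Wang et al., 2024). Exact constants are known in the Gaussian sequence model (Butucea et al., 2018). In a transitional model, however, the lagged outcomes contain the errors, and the dynamics need not be stable during an outbreak.

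Huang et al. (2025) prove selection consistency with unit roots for a stepwise procedure, assuming stationary predictors and eigenvalue conditions. Explosive roots raise a further difficulty. Nielsen (2009) found that least squares is inconsistent in vector autoregressions with common explosive roots, and Phillips and Magdalinos (2013) explained this by an induced endogeneity. To our knowledge, the effect of the roots on the selection threshold has not been determined.

This paper determines that effect for the MIO estimator, in the worst case over networks. For exogenous readings, Theorem 1 gives a finite-sample guarantee with no condition on the roots or on the eigenvalues of the design. Theorem 2 shows that the resulting threshold is sharp for each autoregression, under the restrictions given in the abstract. Its construction uses the mechanism found by Nielsen. It also shows that (1.1) needs two hypotheses absent from the statement in ZZXS: a restriction on explosive roots, and a restriction on feedback from past errors to the readings. Theorem 3 shows that, for Gaussian errors, $m\le n/2$ and no explosive roots, no other estimator has a smaller threshold.

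Section 2 sets out the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows Section 4.

## 2. Methodology

### 2.1 Model Formulation

Let $G_j^k(t)$ be the reading of biomarker $k\le K$ at manhole $j\le m$ on day $t$, and let $w_j>0$ be the weight of that manhole. With $T$ observed days and lags $P,Q\ge1$, we number the $n=T-\max(P,Q)$ fitted days as $t=1,\dots,n$. For labels $\alpha\in\{0,1\}^m\setminus\{0\}$, the model is
$$y(t)=\sum_{p=1}^P\sum_{k=1}^K\beta_{p,k}x_k(t-p)+\sum_{q=1}^Q\gamma_qy(t-q)+\gamma_0+\epsilon(t),\qquad x_k(t)=\frac{\sum_j\alpha_jw_jG_j^k(t)}{\sum_j\alpha_jw_j}.\tag{2.1}$$
The theorem of ZZXS concerns $K=1$. We call the weights and readings together a *network*.

Write $\alpha_0,\beta^0,\gamma^0$ for the true parameters, and put
$$a(z)=1-\sum_{q=1}^Q\gamma^0_qz^q=\prod_{i=1}^Q(1-\rho_iz),\qquad M=\prod_{i=1}^Q\max(1,|\rho_i|).$$
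A root $\rho_i$ is *explosive* if $|\rho_i|>1$. The number $M$ is the Mahler measure of $a$. It equals one exactly when no root is explosive, which allows unit roots of any multiplicity. Let $a^\sharp$ be the real polynomial obtained by replacing each explosive $\rho_i$ by $1/\bar\rho_i$.

### 2.2 Estimation via Mixed Integer Optimization

Let $V_\alpha\subset\mathbb R^n$ be the span of the regressors in (2.1): the $PK$ lagged averages, the $Q$ lagged outcomes and the constant vector $\mathbf 1$. After the continuous parameters are profiled out, the MIO problem becomes
$$\hat\alpha\in\arg\min_\alpha\mathrm{RSS}(\alpha),\qquad \mathrm{RSS}(\alpha)=\operatorname{dist}^2(y,V_\alpha).$$
The estimator $\hat\theta$ has entries $\hat\beta_{p,k}\hat\alpha_j$. The oracle estimator $\hat\theta^{(ol)}$ is the least squares fit with the labels fixed at $\alpha_0$. If the coefficients are not unique, both fits choose them by the same rule. Thus $\hat\alpha=\alpha_0$ implies $\hat\theta=\hat\theta^{(ol)}$.

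## 3. Theoretical Guarantees

**Condition 1.** *(Sub-Gaussian errors) The errors are adapted to a filtration $(\mathcal F_t)$. For some $v>0$, some $\tau\ge0$ and all real $\lambda$,*
$$\mathbb E\{e^{\lambda\epsilon(t)}\mid\mathcal F_{t-1}\}\le e^{\lambda^2v/2},\qquad \mathbb E\{\epsilon(t)^2\mid\mathcal F_{t-1}\}\ge\tau^2.$$

**Condition 2.** *(Exogenous readings) The network and the initial outcomes $y(0),\dots,y(1-Q)$ are nonrandom.*

Readings independent of the whole error sequence are covered by conditioning. By *white noise* we mean independent centered errors with a fixed common variance $\tau^2>0$. Condition 1 also allows conditional heteroscedasticity.

Let $\mu=y-\epsilon$, and let $d(\cdot,\cdot)$ be the Hamming distance. The grouping sensitivity is
$$c_{\min}=\min_{\alpha\ne\alpha_0}\frac{\operatorname{dist}^2(\mu,V_\alpha)}{n\,d(\alpha,\alpha_0)}.\tag{3.1}$$
ZZXS divide by $T-1$ in place of $n$, which is immaterial for fixed lags. Since $c_{\min}$ depends on the lagged outcomes, it is random. We therefore bound the probability that selection fails while $c_{\min}$ is large.

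Define
$$c^*=4(1-M^{-2})+8M^{-2}\,\frac{\log m}{n}.\tag{3.2}$$
Also put $D=PK+2Q+2$ and $\nu=\min(n,v/\tau^2)$, and let
$$\phi(x)=x+C_0QD\log\{\nu(2+D+x)\},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Assume Conditions 1 and 2, with arbitrary roots $\rho_i$.*

*(a) For all $n$ and $m$, all integers $1\le k\le m$ and all $s\ge0$,*
$$\mathbb P\Big[d(\hat\alpha,\alpha_0)\ge k,\ \ nk\,c_{\min}>4(1-M^{-2})\|\epsilon\|^2+8M^{-2}v\,\phi\{k\log(em/k)+s\}\Big]\le e^{-s}.$$

*(b) Let $n,m\to\infty$ with $QD\log(\nu D\log m)=o(\log m)$. Then, for every $\delta>0$,*
$$\mathbb P\{\hat\alpha\ne\alpha_0,\ c_{\min}\ge(1+\delta)vc^*\}\to0,$$
*uniformly over networks and true parameters. The same holds with $\hat\theta\ne\hat\theta^{(ol)}$ in place of $\hat\alpha\ne\alpha_0$.*

If $P,Q,K$ and $v/\tau^2$ are bounded, the growth condition in (b) holds automatically, with no relation between $n$ and $m$. If no positive lower bound on the variances is available, then $\nu=n$, and the remainder in $\phi$ contains a term $C_0QD\log n$.

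The converse results use the following setting.

**Condition 3.** *(Setting for lower bounds) There is one biomarker, and $P>Q$ are fixed. The errors are i.i.d. from a fixed centered sub-Gaussian law with variance $\tau^2>0$. We let $n,m\to\infty$ with $\log m=o(n)$. The polynomial $a$ is prescribed and has degree exactly $Q$. It is otherwise arbitrary and may vary with $n$.*

**Theorem 2.** *Assume Condition 3, and let $0<\delta<1$.*

*(a) There are networks satisfying Condition 2, and true parameters with the prescribed $a$, such that*
$$\mathbb P\{\hat\alpha\ne\alpha_0,\ c_{\min}\ge(1-\delta)\tau^2c^*\}\to1.$$

*(b) If $G_j(t)$ may depend on $\epsilon(1),\dots,\epsilon(t)$, the same conclusion holds with $4$ in place of $c^*$. For every such network, however, $\mathbb P\{\hat\alpha\ne\alpha_0,\ c_{\min}\ge4(1+\delta)\tau^2\}\to0$.*

Theorems 1(b) and 2(a) match whenever $v=\tau^2$, as for Gaussian, uniform and Rademacher errors. Three consequences follow.

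First, take $M=1$, exogenous readings and white noise of $\Psi_2$-norm at most $\sigma$. Leskelä and Zhukov (2025, Theorem 1.1) show that a centered variable with $\mathbb Ee^{\epsilon^2/\sigma^2}\le2$ has variance proxy at most $\sigma^2\log2$. Rademacher errors have variance exactly $\sigma^2\log2$. The constant $40/3\approx13.33$ in (1.1) can therefore be replaced by any number above $8\log2\approx5.55$, and by no number below it.

Second, (1.1) is insufficient when there is a fixed explosive root, or when the readings respond to past errors. In either case MIO can fail while $c_{\min}$ stays above a positive constant. In the first case few labels are affected. By Theorem 1(a), if $P,Q,K$ are fixed, $\log m=o(n)$ and $c_{\min}\ge c>0$, then at most $4v(1-M^{-2})/c$ labels are wrong, with probability tending to one.

Third, if $M\to1$, then $nc^*\sim8(\log m+n\log M)$. Mild exponential growth thus costs as much as enlarging the network from $m$ to $mM^n$ sites.

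The last result applies to every estimator $\tilde\alpha$ of the labels.

**Theorem 3.** *Assume Condition 3 with $N(0,v)$ errors, and let $0<\delta<1$.*

*(a) If $m\le n/2$, there are nonrandom networks for which*
$$\inf_{\tilde\alpha}\sup_{\alpha_0,\beta^0}\mathbb P\{\tilde\alpha\ne\alpha_0,\ c_{\min}\ge8(1-\delta)v\log(m)/n\}\to1,$$
*even when $a$ and $v$ are known.*

*(b) If $n(1-M^{-2})\to\infty$, there are nonrandom networks for which*
$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup\ \mathbb P\{\tilde\alpha\ne\alpha_0,\ c_{\min}\ge(1-\delta)v(1-M^{-2})\}\ge1/2.$$
*The supremum is over $\alpha_0$, $\beta^0$ and two choices of polynomial and error variance, $(a,v)$ and $(a^\sharp,v/M^2)$. Throughout, $M$ refers to $a$.*

In this setting, with $m\le n/2$, MIO attains the exact minimax threshold when $n\log M=o(\log m)$. For general $M$, with unknown dynamics and variance, no estimator improves on $vc^*$ by more than a factor of five. This follows from $c^*\le5\max\{1-M^{-2},\,8\log(m)/n\}$.

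## 4. Concluding Remarks

The threshold (3.2) separates the cost of searching over manholes from the cost of unstable dynamics. Unit roots add nothing to first order, and explosive roots enter only through $M$.

Sharpness here is a worst-case statement about conditions on $c_{\min}$. The networks in the lower bounds are artificial, and a particular sewage system may be much easier. The constant $C_0$ has not been optimized, so Theorem 1(a) is not meant as a numerical guide for small networks. We have not determined the exact threshold over all estimators when $m$ is much larger than $n$, or when the explosive term is not negligible.

## Supplementary Material

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Let $S$ be the lag matrix, with $Se_t=e_{t+1}$ and $Se_n=0$. Write $\Pi_E$ for the orthogonal projection onto $E$, and $\Pi_E^\perp=I-\Pi_E$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants.

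### S1. Two Projection Lemmas

For a subspace $U\subset\mathbb R^n$, put
$$\mathcal W(a,U)=U+\operatorname{span}\{S^qa(S)^{-1}\epsilon:1\le q\le Q\}.$$
We use the classical reflection of autoregressive roots (Brockwell and Davis, 1991). On $|z|=1$ we have $|1-\rho z|=|\rho|\,|1-z/\bar\rho|$. Hence, after cancellation,
$$\mathcal B=a/(Ma^\sharp)$$
is analytic on the closed unit disc, has real coefficients, and has modulus one on the circle. By Parseval's identity, multiplication by $\mathcal B$ is an isometry on square-summable power series. Its leading $n\times n$ block is the lower triangular matrix $B=\mathcal B(S)$. Thus $\|B\|\le1$, and the diagonal entries of $B$ equal $1/M$.

**Lemma 1.** *For every $\epsilon$ and $U$,*
$$\|\Pi_{\mathcal W(a,U)}\epsilon\|^2\le(1-M^{-2})\|\epsilon\|^2+M^{-2}\|\Pi_{\mathcal W(a^\sharp,BU)}\epsilon\|^2.$$

*Proof.* Any $f\in\mathcal W(a,U)$ has the form $u+c(S)a(S)^{-1}\epsilon$, with $u\in U$, $c(0)=0$ and $\deg c\le Q$. Then $MB(\epsilon-f)=\epsilon-f^\sharp$, where
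$$f^\sharp=MBu+(a^\sharp-a+c)(S)\,a^\sharp(S)^{-1}\epsilon\in\mathcal W(a^\sharp,BU).$$
Since $\|B\|\le1$, we get $\operatorname{dist}\{\epsilon,\mathcal W(a,U)\}\ge M^{-1}\operatorname{dist}\{\epsilon,\mathcal W(a^\sharp,BU)\}$. Square this and apply Pythagoras' theorem. ∎

**Lemma 2.** *Assume Condition 1 and $\max_i|\rho_i|\le1$. If $U$ is nonrandom and $\dim U\le D-Q$, then for all $x\ge0$,*
$$\mathbb P\{\|\Pi_{\mathcal W(a,U)}\epsilon\|^2>2v\phi(x)\}\le e^{-x}.$$

The proof combines a self-normalized bound with a small-ball argument in the manner of Simchowitz et al. (2018). A filter of finite memory makes the bound uniform in the roots.

*Proof.* Rescale so that $v=1$, and put $N=\nu(2+D+x)$. It suffices to prove the bound $2x+CQD\log N$ outside an event of probability $3e^{-x}$, and then to replace $x$ by $x+\log3$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $W$ be an $n\times j$ matrix whose $t$-th row is $\mathcal F_{t-1}$-measurable, and let $\lambda>0$ be nonrandom. Then, with probability at least $1-e^{-x}$,
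$$\epsilon^\top W(W^\top W+\lambda I)^{-1}W^\top\epsilon\le2x+\log\det(I+W^\top W/\lambda).$$
Fix $0<s_-\le s_+$ and take $\lambda=s_-^2/(1+x)$. If $W^\top W\succeq s_-^2I$, then $W^\top W+\lambda I\preceq\{1+1/(1+x)\}W^\top W$. Hence, outside an event of probability $e^{-x}$,
$$s_-^2I\preceq W^\top W\preceq s_+^2I\quad\Longrightarrow\quad\|\Pi_{\operatorname{col}W}\epsilon\|^2\le2x+2+2j\log\{(2+x)s_+^2/s_-^2\}.\tag{S.1}$$

*Step 1: a filter.* For an integer $h\ge1$, set
$$\vartheta=1-1/h,\qquad \pi(z)=\prod_{i=1}^Q\sum_{l=0}^{h-1}(\vartheta\rho_iz)^l,\qquad\Psi=\pi(S)a(S).$$
The polynomial $\pi$ is real. With the nilpotent contractions $R_i=\rho_iS$,
$$\Psi=\prod_i(I-R_i)(I-\vartheta R_i)^{-1}(I-\vartheta^hR_i^h).$$
The matrix $(I-R_i)(I-\vartheta R_i)^{-1}=I-h^{-1}R_i(I-\vartheta R_i)^{-1}$ has norm at most $2$. Its inverse, $I+h^{-1}R_i(I-R_i)^{-1}$, has norm at most $1+n/h$. Since $\vartheta^h\le1/2$,
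$$\|\Psi\|\le3^Q,\qquad\|\Psi^{-1}\|\le\{2(1+n/h)\}^Q.\tag{S.2}$$

Choose a basis $c_1,\dots,c_Q$ of $\operatorname{span}(z,\dots,z^Q)$ such that the coefficient vectors of the polynomials $\pi c_q$ are orthonormal. Let $\Xi$ be the matrix with columns $(\pi c_q)(S)\epsilon$. Each entry $\xi$ of $\Xi$ has variance proxy at most one, so $\mathbb Ee^{\xi^2/4}\le\sqrt2$. By Jensen's and Markov's inequalities, outside an event of probability $e^{-x}$,
$$\|\Xi\|\le\|\Xi\|_F\le2\sqrt{nQ(1+x)}\le N\sqrt n.\tag{S.3}$$

*Step 2: reduction to a separation bound.* For a nonrandom $\kappa\in(0,1]$, consider the event
$$\operatorname{dist}(\Xi b,\Psi U)\ge\kappa\sqrt n\quad\text{for all unit }b\in\mathbb R^Q.\tag{S.4}$$
Let the columns of $O$ be an orthonormal basis of $\Psi U$, and put $W=\Psi^{-1}[O,\ \Xi/\sqrt n]$. Its rows are predictable, and its column space is $\mathcal W(a,U)$.

Suppose that (S.3) and (S.4) hold, and let $f=Ou+\Xi b/\sqrt n$ for arbitrary $u,b$. Then $\|b\|\le\|f\|/\kappa$ and $\|u\|\le\|f\|+N\|b\|$. The singular values of $[O,\ \Xi/\sqrt n]$ therefore lie in $[\kappa/(3N),2N]$. By (S.1) and (S.2), outside an event of probability $e^{-x}$, (S.3) and (S.4) together imply
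$$\|\Pi_{\mathcal W(a,U)}\epsilon\|^2\le2x+CD\{Q\log(2+n/h)+\log(N/\kappa)\}.\tag{S.5}$$

It remains to choose $h$ and $\kappa$. Put
$$\eta=\frac{1}{2048\nu^3},\qquad\kappa_1=\frac{\sqrt\eta}{9},\qquad L=\big\lceil2\eta^{-1}\{x+D\log(3N/\kappa_1)\}\big\rceil,$$
so that $\nu<L\le N^C$.

*Step 3: the case $n\ge2QL$.* Here $n>\nu$, so $\tau^2=1/\nu$. Take $\kappa=\kappa_1$, $h=\lfloor n/(2QL)\rfloor$ and $\ell=Qh$. Then $2L\le n/\ell\le4L$.

Fix a unit vector $b$ and a vector $u\in\mathbb R^n$. For $t>\ell$, the entry $(\Xi b)(t)$ is a combination of $\epsilon(t-\ell),\dots,\epsilon(t-1)$ with a unit coefficient vector. Given $\mathcal F_{t-\ell-1}$, it is centered, has variance at least $\tau^2$, and has fourth moment at most $16$. Thus $Y_t=\{(\Xi b)(t)-u(t)\}^2$ has conditional mean at least $\tau^2\{1+u(t)^2\}$ and conditional second moment at most $128\{1+u(t)^2\}^2$. By the Paley–Zygmund inequality, $Y_t\ge\tau^2/2$ with conditional probability at least $\tau^4/512$. Hence
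$$\mathbb E(e^{-Y_t}\mid\mathcal F_{t-\ell-1})\le1-\tau^6/2048\le e^{-\eta}.$$

Each residue class modulo $\ell$ has at least $L$ members in $(\ell,n]$, and $Y_{t-\ell}$ is $\mathcal F_{t-\ell-1}$-measurable. Iterating within each class, and applying Jensen's inequality across classes, gives $\mathbb E\exp(-\|\Xi b-u\|^2/\ell)\le e^{-\eta L}$. Since $9\kappa^2n\le\eta L\ell/2$,
$$\mathbb P(\|\Xi b-u\|\le3\kappa\sqrt n)\le e^{-\eta L/2}.$$

Take a $\kappa/N$-net of the unit sphere of $\mathbb R^Q$, and a $\kappa\sqrt n$-net of the ball of radius $N\sqrt n$ in $\Psi U$. They can be chosen with at most $(3N/\kappa)^D$ pairs $(b,u)$. If (S.3) holds and (S.4) fails, some pair satisfies $\|\Xi b-u\|\le3\kappa\sqrt n$. By the choice of $L$, this has probability at most $e^{-x}$. Since $n/h$ and $1/\kappa$ are at most $N^C$, (S.5) gives the required bound.

*Step 4: the case $n<2QL$.* Now $n\le N^C$. Take $h=1$, $c_q=z^q$ and $\kappa=(2n)^{-Q}/(2\sqrt n)$. Then $\log(N/\kappa)\le CQ\log N$, so (S.5) suffices when (S.4) holds. When (S.4) fails, we bound $\|\epsilon\|^2$ itself.

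For a unit vector $b$, let $c(z)=\sum_qb_qz^q$, so that $\Xi b=c(S)\epsilon$. Write $c$ as a constant times $Q$ factors, each of the form $1-\zeta z$ or $z-\zeta$ with $|\zeta|\le1$. The constant has modulus at least $2^{-Q}$, because $\max_{|z|=1}|c(z)|\ge1$.

Evaluated at $S$, a factor of the first kind has inverse $(I-\zeta S)^{-1}$. A factor of the second kind has left inverse $(I-\zeta S^\top)^{-1}S^\top$ up to an error of rank one, since $S^\top S=I-e_ne_n^\top$. Both matrices have norm at most $n$. Multiplying them, dividing by the constant and taking the real part gives a real matrix $J_b$ with
$$\|J_b\|\le(2n)^Q,\qquad\operatorname{rank}\{J_bc(S)-I\}\le2Q.$$
The nonrandom space $E_b=J_b\Psi U+\operatorname{range}\{J_bc(S)-I\}$ has dimension at most $2D$, and
$$\operatorname{dist}(\epsilon,E_b)\le(2n)^Q\operatorname{dist}(\Xi b,\Psi U).$$

If (S.3) holds and (S.4) fails, some $b$ in a fixed $\kappa/N$-net of the sphere has $\operatorname{dist}(\Xi b,\Psi U)\le2\kappa\sqrt n$. For this $b$, we get $\|\epsilon\|^2\le1+\|\Pi_{E_b}\epsilon\|^2$. The net has at most $(3N/\kappa)^Q$ points. Apply (S.1) to an orthonormal basis of each $E_b$, with $x+Q\log(3N/\kappa)$ in place of $x$. Outside an event of probability $e^{-x}$, all the values $\|\Pi_{E_b}\epsilon\|^2$ are at most $2x+CQD\log N$. ∎

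### S2. Proof of Theorem 1

Let $\bar y$ solve (2.1) with the true parameters, the same initial values and zero errors. The $q$-th lag of $y$ equals the $q$-th lag of $\bar y$ plus $S^qa(S)^{-1}\epsilon$.

Let $U_\alpha$ be spanned by the $PK$ lagged averages for $\alpha$, the $Q$ lags of $\bar y$, the vector $\mathbf 1$, and the vector given by the double sum in (2.1) at the true parameters. This space is nonrandom and has dimension at most $D-Q$. Moreover, $\mathcal W(a,U_\alpha)$ contains both $V_\alpha$ and $\mu$.

Put $f=\Pi_{V_{\hat\alpha}}y-\mu$. Since $\|\epsilon-f\|^2=\mathrm{RSS}(\hat\alpha)\le\|\epsilon\|^2$, we have $\|f\|^2\le2\langle\epsilon,f\rangle$. Hence
$$n\,c_{\min}\,d(\hat\alpha,\alpha_0)\le\|f\|^2\le4\|\Pi_{\mathcal W(a,U_{\hat\alpha})}\epsilon\|^2.\tag{S.6}$$

Let $x=k\log(em/k)+s$. For each $\alpha$ at distance $d\ge k$ from $\alpha_0$, apply Lemma 2 to $\mathcal W(a^\sharp,BU_\alpha)$ at level $dx/k$. The exceptional events have total probability at most
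$$\sum_{d\ge k}\binom md e^{-dx/k}\le e^{-k-s}\sum_{d\ge0}\binom md(k/m)^d\le e^{-s}.$$
The function $\phi$ is concave and nonnegative, so $\phi(dx/k)\le(d/k)\phi(x)$. Suppose that no exceptional event occurs and that $d=d(\hat\alpha,\alpha_0)\ge k$. Then Lemma 1 and (S.6) give
$$n\,c_{\min}\,d\le(d/k)\{4(1-M^{-2})\|\epsilon\|^2+8M^{-2}v\phi(x)\}.$$
This proves (a).

For (b), take $k=1$ and $s=\sqrt{\log m}$, so that $\phi(x)=\{1+o(1)\}\log m$. The errors have conditional second moments at most $v$ and conditional fourth moments at most $16v^2$. Chebyshev's inequality for martingales gives $\|\epsilon\|^2\le nv\{1+O_p(n^{-1/2})\}$. Part (b) now follows from (a). ∎

### S3. Proof of Theorem 2

From now on the weights equal one, and the intercept and initial outcomes are zero. We rescale so that $\tau=1$, and assume $n\ge2P+Q$. For a polynomial $c$, let $[c]=c(S)e_1$ be its coefficient vector. Vectors in $\mathbb R^n$ are extended by zero to $t\le0$.

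**A family of networks.** The construction takes four inputs:

- a real polynomial $\tilde a$ with $\tilde a(0)=1$ and degree at most $Q$;
- a real polynomial $g=\sum_ig_iz^i$ of degree exactly $P-1$, with $g(0)=1$ and $g(1)\ne0$;
- vectors $r_2,\dots,r_m\in\mathbb R^n$;
- a scale $\Lambda>0$.

Define
$$\mathcal D=\{u:\{g(S)u\}(t)=0\text{ for }P\le t\le n\},$$
$$E=\mathcal D+\operatorname{span}(e_1,\dots,e_{Q+1},\mathbf 1),\qquad E_0=\operatorname{span}(e_1,\dots,e_{P+Q},\mathbf 1).$$
Let $\psi$ solve $\sum_ig_i\psi(t-i)=0$ on $\mathbb Z$, with $\psi(1)=1$ and $\psi(t)=0$ for $3-P\le t\le0$. Its shifts $\psi(\cdot-i)$, $0\le i\le P-2$, restrict to a basis of $\mathcal D$. Set
$$G_1(t-1)=[a](t),\qquad G_j(t-1)=\Lambda\psi(t)+\big\{g(S)^{-1}([\tilde a]+r_j/\Lambda)-[a]\big\}(t),\quad j\ge2.\tag{S.7}$$
Let $\alpha^{(1)}$ select site 1 alone. For $j\ge2$, let $\alpha^{(j)}$ select sites 1 and $j$.

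**Lemma 3.** *Fix $n$, $m$ and the first three inputs. Suppose that the outcome vector satisfies $y-\Lambda e_1\to u$ as $\Lambda\to\infty$. Then, for every $f\in\mathbb R^n$,*
$$\operatorname{dist}(y-f,V_\alpha)\to\begin{cases}\|\Pi_{E_0}^\perp\{a(S)u-f\}\|,&\alpha=\alpha^{(1)},\\ \|\Pi_E^\perp\{\tilde a(S)u-r_j-f\}\|,&\alpha=\alpha^{(j)},\ j\ge2,\\ \infty,&\text{otherwise.}\end{cases}$$

*Proof.* The sum $\operatorname{span}(e_1,\dots,e_{P+Q})+\mathcal D+\mathbb R\mathbf 1$ is direct. Indeed, suppose that an element of $\mathcal D+\mathbb R\mathbf 1$ vanishes on the last $P$ coordinates. Applying $g(S)$ at $t=n$ shows that its constant part is zero. Backward recursion then shows that the rest is zero.

We use the fact that projections onto spans converge when the spanning vectors have linearly independent limits. The lagged outcomes satisfy $S^qy/\Lambda\to e_{q+1}$.

For $\alpha^{(1)}$, the lagged averages are $[a],[za],\dots,[z^{P-1}a]$. Since $a(0)=1$ and $\deg a=Q$, they form a basis of $E_0$ together with $e_2,\dots,e_{Q+1},\mathbf 1$. Hence $\Pi_{V_{\alpha^{(1)}}}\to\Pi_{E_0}$. Also $V_{\alpha^{(1)}}$ contains
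$$\Lambda[a]+\{I-a(S)\}y=y-a(S)(y-\Lambda e_1).$$
This gives the first limit.

For any other $\alpha$, the set $J=\{j\ge2:\alpha_j=1\}$ is nonempty. Let $X_1,\dots,X_P$ be the lags of $\sum_j\alpha_jG_j$. The vectors $X_p/\Lambda$, $p<P$, converge to a basis of $\mathcal D$. Without changing $V_\alpha$, replace $X_P$ by
$$\chi_\alpha=\sum_{p=1}^Pg_{p-1}X_p=|J|\,[\tilde a]+(\alpha_1-|J|)[ga]+\Lambda^{-1}\sum_{j\in J}r_j.$$

If $\alpha=\alpha^{(j)}$, then $\chi_\alpha\to[\tilde a]$, and so $\Pi_{V_\alpha}\to\Pi_E$. Moreover, $V_\alpha$ contains
$$\Lambda\chi_\alpha+\{I-\tilde a(S)\}y=y+r_j-\tilde a(S)(y-\Lambda e_1).$$
This gives the second limit.

In the remaining cases $\alpha_1\ne|J|$. The limit of $\chi_\alpha$ lies in $\operatorname{span}(e_1,\dots,e_{P+Q})$ and has a nonzero entry at position $P+Q>Q+1$. By the direct sum above, the limiting spanning vectors are independent, and their span omits $e_1$. Since $(y-f)/\Lambda\to e_1$, the distance diverges. ∎

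**The explosive component.** Let $a_+=\prod_{|\rho_i|>1}(1-\rho_iz)$, and choose
$$g=a_+(1+z)^{P-1-\deg a_+}.$$
On the unit circle, $g(z)\mathcal B(1/z)$ equals the polynomial $g/\mathcal B$. For $t\ge P$, the $(t,s)$ entries of both $g(S)B^\top$ and $g(S)B^{-1}$ equal its coefficient of $z^{t-s}$. Therefore
$$\operatorname{range}(B^{-1}-B^\top)\subset\mathcal D.\tag{S.8}$$

Define
$$\Gamma=\Pi_E^\perp(I-M^{-1}B^{-1})=\Pi_E^\perp(I-M^{-1}B^\top),\qquad H_1=n(1-M^{-2}).$$
By (S.8), $I-B^\top B$ has bounded rank, so $\|B\|_F^2=n+O(1)$. Also $\operatorname{tr}B=n/M$, $\|I-M^{-1}B^\top\|\le2$, and $\dim E$ is bounded. Thus $\operatorname{tr}\Gamma$ and $\|\Gamma\|_F^2$ both equal $H_1+O(1)$, uniformly in $a$. Independence and finite fourth moments give $\operatorname{var}(\epsilon^\top A\epsilon)=O(\|A\|_F^2)$ for nonrandom $A$. Hence
$$\langle\epsilon,\Gamma\epsilon\rangle=H_1+O_p(1+\sqrt{H_1}),\qquad\|\Gamma\epsilon\|^2=H_1+O_p(1+\sqrt{H_1}).\tag{S.9}$$

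**Proof of part (a).** Put $H_2=2M^{-2}\log m$ and $H=H_1+H_2=nc^*/4$. Then $H\ge\min(n,2\log m)\to\infty$. Fix $\lambda\in(0,1)$ with $\lambda^2>1-\delta$. Let $\zeta_2,\dots,\zeta_m$ be independent $N(0,I)$ vectors, independent of $\epsilon$. In (S.7), take
$$\tilde a=(1-2\lambda)a+2\lambda a^\sharp,\qquad r_j=2\lambda\sqrt{H_2/n}\,\zeta_j.$$
Let $\alpha_0=\alpha^{(1)}$ and $\beta^0=(\Lambda,0,\dots,0)$. Then $y=\Lambda e_1+u$ with $u=a(S)^{-1}\epsilon$. Since $a^\sharp(S)u=M^{-1}B^{-1}\epsilon$,
$$\Pi_E^\perp\{\tilde a(S)u-r_j\}=\Pi_E^\perp\epsilon-2\lambda F_j,\qquad F_j=\Gamma\epsilon+\sqrt{H_2/n}\,\Pi_E^\perp\zeta_j.$$
Apply Lemma 3 with $f=\epsilon$ and with $f=0$. As $\Lambda\to\infty$,
$$nc_{\min}\to4\lambda^2\min_j\|F_j\|^2,\quad\mathrm{RSS}(\alpha^{(j)})\to\|\Pi_E^\perp\epsilon-2\lambda F_j\|^2,\quad\mathrm{RSS}(\alpha_0)\to\|\Pi_{E_0}^\perp\epsilon\|^2.\tag{S.10}$$

Now let $n\to\infty$ in these limits. Because $\log m=o(n)$, chi-square concentration gives $\max_j\big|\|\Pi_E^\perp\zeta_j\|^2/n-1\big|=o_p(1)$. Conditioning on $\epsilon$ and using the maxima of independent Gaussian variables gives
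$$\max_j|\langle\Gamma\epsilon,\zeta_j\rangle|=O_p(\sqrt{H\log m}),\qquad\max_j\langle\Pi_E^\perp\epsilon,\zeta_j\rangle=\{1+o_p(1)\}\sqrt{2n\log m}.$$
Together with (S.9) and $2\log m\ge H_2$, these yield
$$\max_j\big|\|F_j\|^2-H\big|=o_p(H),\qquad\max_j\langle\epsilon,F_j\rangle\ge H-o_p(H).$$

The limit of $c_{\min}$ in (S.10) is therefore $\{\lambda^2+o_p(1)\}c^*$. Since $\|\Pi_{E_0}\epsilon\|^2=O_p(1)$, the limit of $\min_{j\ge2}\mathrm{RSS}(\alpha^{(j)})-\mathrm{RSS}(\alpha_0)$ is at most $-4\lambda(1-\lambda)H+o_p(H)$.

For each $n$, the convergence in (S.10) holds almost surely. We can thus choose a nonrandom $\Lambda=\Lambda_n$ so large that, with probability tending to one, $c_{\min}>(1-\delta)c^*$ and $\alpha_0$ does not minimize RSS. By Fubini's theorem, some fixed values of the $\zeta_j$ give at least the same probability. The resulting networks are nonrandom. ∎

**Proof of part (b).** For any network, the argument for (S.6) gives $nc_{\min}\le4\|\epsilon\|^2$ whenever $\hat\alpha\ne\alpha_0$. The law of large numbers proves the second assertion.

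For the first, choose $\rho>1$ and $\lambda\in(0,1)$ with $\lambda^2(1-\rho^{-2})>1-\delta$. Form $g$, $B$ and $\Gamma$ from the polynomial $1-\rho z$ in place of $a$. In (S.7), keep the prescribed $a$, and take
$$\tilde a=a,\qquad r_j=2\lambda(I-\rho^{-1}B^{-1})\epsilon.$$
The matrix $I-\rho^{-1}B^{-1}$ is strictly lower triangular. Hence $G_j(t)$ depends only on $\epsilon(1),\dots,\epsilon(t)$. Lemma 3 is deterministic, so with the same true parameters (S.10) holds with $F_j=\Gamma\epsilon$. By (S.9), the argument of part (a) applies with $H=n(1-\rho^{-2})$. ∎

### S4. Proof of Theorem 3

We keep the conventions of Section S3, so that $v=1$.

**Proof of part (a).** We embed a Gaussian sequence model, whose recovery threshold is known (Butucea et al., 2018). Fix $\lambda\in(0,1)$ with $\lambda^2>1-\delta$. For large $n$, since $m\le n/2$, there are mutually orthogonal vectors $r_2,\dots,r_m$ that are orthogonal to $\mathbf 1$, vanish on the first $P+Q+1$ coordinates, and satisfy $\|r_j\|^2=8\lambda^2\log m$. Set $G_1(t-1)=\Lambda[a](t)$ and $G_j(t-1)=r_j(t)$ for $j\ge2$.

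Let $\alpha_0$ be uniform on the labels that select site 1, and put $\beta^0=(\mathbf 1^\top\alpha_0,0,\dots,0)$. Then
$$a(S)y=\Lambda[a]+\sum_{j\ge2}\alpha_{0j}r_j+\epsilon.$$

Let $\Lambda\to\infty$. If $\alpha_1=1$, then $\Pi_{V_\alpha}\to\Pi_{E_0}$, as in Lemma 3. Also $V_\alpha$ contains $\mu+\sum_{j\ge2}(\alpha_j-\alpha_{0j})r_j$. Hence
$$\operatorname{dist}^2(\mu,V_\alpha)\to8\lambda^2d(\alpha,\alpha_0)\log m.$$
If $\alpha_1=0$, restrict to the first $Q+2$ coordinates, where the lagged averages vanish. The other rescaled regressors converge there to $e_2,\dots,e_{Q+1},\mathbf 1$. These vectors are independent, and their span omits $e_1=\lim\mu/\Lambda$, so the distance diverges.

Thus $nc_{\min}\to8\lambda^2\log m$. Choose $\Lambda$ so that $nc_{\min}\ge8(1-\delta)\log m$ with probability at least $1-1/n$ under each $\alpha_0$.

Recovering $\alpha_0$ amounts to $m-1$ independent Gaussian tests. The Bayes probability of answering all of them correctly is
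$$\{1-\Phi(-\lambda\sqrt{2\log m})\}^{m-1},$$
where $\Phi$ is the standard normal distribution function. This tends to zero because $\lambda<1$. ∎

**Proof of part (b).** Use (S.7) with $\tilde a=a^\sharp$, and with $g$ as in the proof of Theorem 2(a). Take $r_2=0$ and $r_j=r$ for $j\ge3$, where $r\perp E$ and $\|r\|=3\sqrt n$. We construct two nearly indistinguishable hypotheses.

Under the first, the labels are $\alpha^{(1)}$ and $y=\Lambda e_1+a(S)^{-1}\epsilon$. By Lemma 3, as $\Lambda\to\infty$,
$$nc_{\min}\to\min(\|\Gamma\epsilon\|^2,\|\Gamma\epsilon+r\|^2).$$
By (S.9) and $H_1\le n$, this limit is $\{1+o_p(1)\}H_1$.

For the second, note that
$$B^{-1}B^{-\top}-I=(B^{-1}-B^\top)B^{-\top}$$
is positive semidefinite because $\|B\|\le1$. By (S.8), its range lies in $\mathcal D$. On a suitable probability space we can therefore write
$$M^{-1}B^{-1}\epsilon=\epsilon'+\omega,$$
where $\epsilon'\sim N(0,M^{-2}I)$ and $\omega$ is an independent Gaussian vector in $\mathcal D$.

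Let $\omega_\Lambda$ be the projection of $\omega$ onto the span of the first $P-1$ lagged averages for $\alpha^{(2)}$. Then $\omega_\Lambda\to\omega$. Define $y'$ by
$$a^\sharp(S)y'=\Lambda[a^\sharp]+\omega_\Lambda+\epsilon'.$$
Since $[a^\sharp]=\chi_{\alpha^{(2)}}$, conditionally on $\omega$ the series $y'$ follows (2.1) with labels $\alpha^{(2)}$, polynomial $a^\sharp$ and error variance $M^{-2}$. The series $y$ satisfies the same equation with $\omega$ in place of $\omega_\Lambda$. Hence the total variation distance between the laws of $y$ and $y'$ tends to zero as $\Lambda\to\infty$.

Also $y'-\Lambda e_1\to a(S)^{-1}\epsilon$, so Lemma 3 applies to $y'$ with $f=\epsilon'$. The limiting squared distance to $V_{\alpha^{(1)}}$ is
$$\|\Pi_{E_0}^\perp(\epsilon-\epsilon')\|^2\ge\|\Pi_{E_0+E}^\perp\Gamma\epsilon\|^2=\|\Gamma\epsilon\|^2-O_p(1).$$
For $j\ge3$, the labels $\alpha^{(j)}$ are at Hamming distance two from $\alpha^{(2)}$, and the limiting squared distance is $9n$. For all other wrong labels it is infinite. So the limit of $nc_{\min}$ is again at least $\{1-o_p(1)\}H_1$.

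Choose $\Lambda=\Lambda_n$ large enough. Then the total variation distance tends to zero, and $nc_{\min}\ge(1-\delta)H_1$ with probability tending to one under both hypotheses. The two error probabilities of any estimator sum to at least $1-o(1)$. The second hypothesis is a mixture of models included in the supremum, which proves the claim. ∎

## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

Brockwell, P. J. and R. A. Davis (1991). *Time Series: Theory and Methods* (2nd ed.). Springer.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *The Annals of Statistics 46*(5), 1837–1875.

Guo, Y., Z. Zhu, and J. Fan (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Huang, S.-C., C.-K. Ing, and R. S. Tsay (2025). Model selection for unit-root time series with many predictors. arXiv:2505.04884.

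Leskelä, L. and M. Zhukov (2025). Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. arXiv:2507.05928.

Nielsen, B. (2009). Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, University of Oxford.

Phillips, P. C. B. and T. Magdalinos (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory 29*(4), 808–837.

Roy, S., A. Tewari, and Z. Zhu (2023). Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

Shen, X., W. Pan, Y. Zhu, and H. Zhou (2013). On constrained and regularized high-dimensional regression. *Annals of the Institute of Statistical Mathematics 65*(5), 807–832.

Simchowitz, M., H. Mania, S. Tu, M. I. Jordan, and B. Recht (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Proceedings of the 31st Conference on Learning Theory*, 439–473.

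Wang, W., S. Wu, Z. Zhu, L. Zhou, and P. X.-K. Song (2024). Supervised homogeneity fusion: A combinatorial approach. *The Annals of Statistics 52*(1), 285–310.

Zhang, L., Y. Zhang, C. Xi, and P. X.-K. Song. Optimally monitoring a network of sewage manholes in infectious disease surveillance. *Statistica Sinica*, Preprint SS-2022-0413, doi:10.5705/ss.202022.0413.
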